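# A Short Proof of the Probability Hierarchy for Limit Identification up to "Small" Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vīksna stated that, for every measure on the natural numbers, more classes of recursive functions can be identified in the limit up to null sets with probability $1/(n+1)$ than with probability $1/n$. His paper gives the argument for $n=1$. We give a short direct proof for all $n$ and all measures, in a sharper form. It uses one application of the Recursion theorem and no simulation of probabilistic machines by deterministic ones.

The same paper states three theorems about the probabilities between the points $1/n$. We show that all three are false as stated, and we prove corrected versions.

## Introduction

A machine that identifies a recursive function in the limit may be allowed to settle on a program with some errors. Finite sets of errors were considered in [3], and sets of small density in [11, 13, 14]. Vīksna [15] treated such notions together, by allowing errors on a null set of a finitely additive measure $\mu$. Write $EX^{\mu0}_p$ for this kind of identification with probability $p$. Theorems 12–15 of [15] make the following assertions for all $n\ge1$.

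- **V12.** For every measure, $EX^{\mu0}_{1/(n+1)}-EX^{\mu0}_{1/n}\ne\emptyset$.
- **V13.** For every measure, $EX^{\mu0}_p=EX^{\mu0}_{n/(2n-1)}$ when $\frac{n+1}{2n+1}<p\le\frac n{2n-1}$.
- **V14.** For every computable measure with arbitrarily small positive values, $EX^{\mu0}_{(n+1)/(2n+1)}-EX^{\mu0}_{n/(2n-1)}\ne\emptyset$.
- **V15.** For every other computable measure, $EX^{\mu0}_p=EX^{\mu0}_{1/n}$ when $\frac1{n+1}<p\le\frac1n$.

Our main purpose is a simple proof of the hierarchy theorem V12. The argument in [15] covers $n=1$. It first makes the machine deterministic, by a separate theorem. It then builds a function in stages, with new self-describing functions at every stage, and splits into cases according to whether that function is total.

For identification without errors, the usual route to all $n$ combines Pitt's simulation of probabilistic machines by teams [9] with Smith's team hierarchy [12]; see [1] for background. This route does not extend to arbitrary measures, because the simulation fails for some of them (Theorem 10). We know of no earlier complete proof of V12.

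Our proof (Theorem 3) works with the probabilistic machine itself, and all the functions it constructs are total. It adapts two old ideas: self-describing functions, as in [2, 3, 12, 15], and the locking sequences of Blum and Blum [2]. The latter were recently extended to general notions of approximate language learning in [4]. Here a sequence locks only a prescribed amount of probability, and we consider the last amount that can be locked.

The other three assertions cannot be proved as stated. V13 fails for every $n\ge2$, V14 for every $n$, and V15 already for $n=1$. After the main proof we give the counterexamples. We also prove V13 for $n=1$, and the conclusions of V14 and V15 for all $n$ under corrected hypotheses. Theorem 3 uses none of this later material.

## Main Definitions and Notation

Let $\mathcal R$ be the set of total recursive functions and $\varphi$ a Gödel numbering of the partial recursive functions. Strings are finite sequences of natural numbers, and $f[x]$ is the string $f(0),\dots,f(x)$. The *shifts* of $X\subseteq\mathbf N$ are the sets $X+c$ with $c\in\mathbf N$. Definitions 1, 2 and 4 follow [15].

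**Definition 1.** A *measure* is a finitely additive, shift-invariant function $\mu:S\to[0,1]$ with $\mu(\mathbf N)=1$, where $S$ is an algebra of subsets of $\mathbf N$ closed under shifts. Subsets of sets of measure zero are called *null*. $\diamond$

For total $f$ we write $g=^{\mu0}f$ if $g$ is defined and agrees with $f$ outside a null set. A number $h$ is *correct* for $f$ if $\varphi_h=^{\mu0}f$.

Finite unions of null sets are null, and $\mathbf N$ is not null. Finite sets are null, since $\mu(\mathbf N+c)=1$. Hence:

**(1)** *If two total functions differ at all but finitely many points, no number is correct for both.*

A machine $M$ reads $f(0),f(1),\dots$, tosses fair coins and outputs hypotheses. A run *succeeds* if its hypotheses converge to a number correct for $f$.

**Definition 2.** A set $A\subseteq\mathcal R$ belongs to $EX^{\mu0}_p$ if some machine succeeds on each $f\in A$ with probability at least $p$. $\diamond$

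Delaying hypotheses does not affect their limit. We therefore let the random variable $M(\sigma)$ be the latest hypothesis output within $|\sigma|$ steps on input $\sigma$, or $0$ if there is none. For $\tau$ extending $\sigma$ put
$$s(\sigma,\tau)=\Pr[\,M(\rho)=M(\sigma)\text{ for all }\rho\text{ with }\sigma\sqsubseteq\rho\sqsubseteq\tau\,].$$
This rational number is computable from $M,\sigma,\tau$.

**(2)** *If $\sigma_0\sqsubset\sigma_1\sqsubset\cdots$ are initial segments of $f$ and $s(\sigma_t,\sigma_{t+1})<\theta$ for all $t$, then $M$ converges on $f$ with probability at most $\theta$.*

Indeed, convergence is the increasing union of the events "no change of hypothesis after $\sigma_t$", and each has probability less than $\theta$.

We use the Recursion theorem [10] in this standard form: *if $g_e$ is recursive uniformly in $e$, then $\varphi_e=g_e$ for infinitely many $e$.* (To obtain a fixed point above $m$, first replace $g_0,\dots,g_m$ by a constant function different from $\varphi_0,\dots,\varphi_m$.)

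## The Hierarchy for an Arbitrary Measure

**Theorem 3.** *For every $n\ge2$ there is a set $A_n\subseteq\mathcal R$ such that, for every measure $\mu$,*
$$A_n\in EX^{\mu0}_{1/n}\qquad\text{and}\qquad A_n\notin EX^{\mu0}_p\ \text{ for all }p>1/n.$$
*In particular, $EX^{\mu0}_{1/(n+1)}-EX^{\mu0}_{1/n}\ne\emptyset$ for every $n\ge1$.* $\diamond$

*Proof.* Regard function values as $n$-tuples, by a computable bijection between $\mathbf N$ and $\mathbf N^n$. Let $A_n$ consist of those $f\in\mathcal R$ for which some component of $f(x)$ converges, as $x\to\infty$, to an index of $f$. A machine that picks one component at random and keeps copying it succeeds with probability at least $1/n$.

Suppose that $M$ identifies $A_n$ with probability $p>1/n$. Fix a rational $q$ with $1/n<q<p$. For $0\le j\le n$, a *$j$-lock* is a string $\sigma$ together with a $j$-tuple $\bar e$ such that
$$s(\sigma,\sigma\alpha)\ge jq\quad\text{for every nonempty string }\alpha\text{ whose entries all begin with }\bar e.$$
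There is a $0$-lock, and there is no $n$-lock because $nq>1$. So for some $j<n$ there is a $j$-lock $(\sigma,\bar e)$ but no $(j+1)$-lock.

For each $e\in\mathbf N$ define a function $g_e$ as follows. Start with $\sigma_0=\sigma$. Given $\sigma_t$, let $\sigma_{t+1}=\sigma_t\alpha$, where $\alpha$ is the first nonempty string whose entries all begin with $(\bar e,e)$ and which satisfies
$$s(\sigma_t,\sigma_t\alpha)<(j+1)q.$$
Such a string exists because there is no $(j+1)$-lock. Thus $g_e=\bigcup_t\sigma_t$ is total and recursive, uniformly in $e$.

By (2), $M$ converges on $g_e$ with probability at most $(j+1)q$. By the lock, it keeps the hypothesis $M(\sigma)$ forever with probability at least $jq$. So it converges to anything else with probability at most $q$, and
$$\Pr[M\text{ succeeds on }g_e]\le q+\Pr[M(\sigma)\text{ is correct for }g_e].$$

By the Recursion theorem, $\varphi_e=g_e$ for infinitely many $e$. For each of them $g_e\in A_n$, since component $j+1$ converges to $e$. Hence infinitely many of the events "$M(\sigma)$ is correct for $g_e$" have probability at least $p-q>0$. But these events are pairwise disjoint by (1), since any two of the functions $g_e$ differ at every point beyond $\sigma$. This is a contradiction. $\diamond$

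The machine for $A_n$ finds an exact index, and the lower bound uses the measure only through (1). The proof therefore also applies to identification without errors. It gives Smith's team hierarchy as well: $n$ machines suffice for $A_n$, whereas a team of $n-1$ would yield success probability $1/(n-1)$.

## Different Measures with the Same Small Sets

We turn to V13–V15. The class $EX^{\mu0}_p$ depends only on the null sets of $\mu$. We first show that the null sets do not determine whether $\mu$ has small positive values.

**Definition 4.** A measure $\mu:S\to[0,1]$ is *computable* if some Turing machine, reading the characteristic sequence of $X$, outputs a sequence of numbers that tends to $\mu(X)$ when $X\in S$ and has no limit when $X\notin S$. $\diamond$

Let $Q=\{i!+i\mid i\ge1\}$. Every nonempty periodic set meets $Q$ infinitely often, since $i!+i\equiv i\pmod d$ for $i\ge d$.

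**Proposition 5.** *Let $I$ be a family of sets that contains the finite sets and is closed under subsets, finite unions and shifts. Suppose that each member of $I$ has finite intersection with $Q$, and that $I$ is $\Pi^0_3$, that is,*
$$X\in I\iff\forall j\,\exists k\,\forall l\ R(X,j,k,l)$$
*with $R$ recursive. Then $I$ is the family of null sets of a computable measure with values in $\{0,1\}$, and also of a computable measure with arbitrarily small positive values.* $\diamond$

*Proof.* Let $\mathcal C$ be $\{\emptyset,\mathbf N\}$ for the first measure, and the family of all periodic sets for the second. Call $X$ measurable if $X\triangle P\in I$ for some $P\in\mathcal C$, and let $\mu(X)$ be the density of $P$.

No nonempty periodic set lies in $I$. Hence $P$ is unique, and $X\mapsto P$ preserves Boolean operations. A shift of $P$ differs finitely from a member of $\mathcal C$ of the same density. So $\mu$ is a measure, and its null sets form $I$.

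To compute $\mu$, list the pairs $(P,c)\in\mathcal C\times\mathbf N$. Keep as a guess the first pair for which $P$ agrees with $X$ on the part of $Q\cap[c,\infty)$ read so far. Whenever the guess changes, output $0$ and then $1$.

While the guess is $(P,c)$, keep outputting the density $d$ of $P$. In parallel, for each $j$, try $k=0,1,\dots$ in turn. Abandon $k$ on finding an $l$ for which $R(X\triangle P,j,k,l)$ fails, and at that moment output $d+2^{-j}$.

The outputs converge exactly when the guess settles and each $j$ abandons only finitely many $k$. In that case $X\triangle P\in I$ and the limit is $\mu(X)$. Conversely, for measurable $X$ the guess settles on the right $P$, so the outputs converge. $\diamond$

Take $I$ to be the finite sets. For the first measure V15 asserts $EX^{\mu0}_{2/3}=EX^{\mu0}_1$. For the second, V14 asserts that these same two classes differ. Thus V14 and V15 contradict each other.

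## Probabilistic Behaviour between the Points $1/n$

The hypotheses should therefore concern the null sets. For V15 we use an effective form of Mazur's description of $F_\sigma$ ideals [8].

**Definition 6.** The null sets of $\mu$ are *effectively bounded* if there is a recursive function $\kappa$ from finite sets to $\mathbf N$ such that $X$ is null exactly when $\kappa$ is bounded on the finite subsets of $X$. $\diamond$

Part 1 of the next theorem uses voting, as in [15]. Part 2 combines Pitt's guessing of a threshold [9] with the amalgamation of programs from [3].

**Theorem 7.**

1. *For every measure and every $p\in(2/3,1]$ we have $EX^{\mu0}_p=EX^{\mu0}_1$.*
2. *If the null sets are effectively bounded, then $EX^{\mu0}_p=EX^{\mu0}_{1/n}$ for all $n\ge1$ and $p\in(1/(n+1),1/n]$.* $\diamond$

*Proof.* Only the inclusions from left to right need proof. Let $M$ succeed on $f$ with probability at least $p$. Put $\pi_k(h)=\Pr[M(f[x])=h\text{ for all }x\ge k]$. As $k$ grows, this increases to the probability $\pi(h)$ of convergence to $h$.

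A *$\theta$-certificate* consists of a number $k$, a finite set $H$, and rational weights $0<w_h\le\pi_k(h)$, for $h\in H$, with sum at least $\theta$. A false candidate is refuted by a finite part of $f$. So by always taking the first candidate not yet refuted, a machine converges to a certificate whenever one exists.

1\. A $2/3$-certificate exists because $p>2/3$. Its incorrect members have total weight at most $1-p<1/3$, so its correct members have weight above $1/3$. Output the program that, on input $x$, waits for a value returned by members of total weight above $1/3$. It returns $f(x)$ outside the union of the error sets of the correct members, and this union is null.

2\. Let $E_h$ be the set of $x$ for which $\varphi_h(x)$ is defined and differs from $f(x)$. Let $\gamma$ be the sum of $\pi(h)$ over all $h$ with $E_h$ null. Since $p\le\gamma\le1$, some $j\in\{1,\dots,n\}$ satisfies
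$$\frac j{n+1}<\gamma\le\frac{j+1}{n+1}.$$
Guess $j$ uniformly at random. Search for a $j/(n+1)$-certificate with the additional property that $\kappa(D)\le k$ for all $h\in H$ and all finite $D\subseteq E_h$. A failure of this property is also discovered in finite time.

For the right $j$ such a certificate exists, and $E_h$ is null for each of its members. One member is correct, since otherwise $\gamma\ge j/(n+1)+p>(j+1)/(n+1)$. Output the program that runs all members in parallel and returns the first value found. It is defined outside a null set, and its wrong values occur within the null set $\bigcup_{h\in H}E_h$. $\diamond$

The finite sets are effectively bounded, with $\kappa(D)=|D|$. By Proposition 5 they are the null sets of a measure that satisfies the hypothesis of V14. For this measure all probabilities above $1/2$ give the same class. **So V14 fails for every $n$.**

For separations we need room to hide infinitely many finite disagreements.

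**Definition 8.** A *system of pieces* is a uniformly recursive family of pairwise disjoint infinite sets $T(r,t,v)$, with $r,t,v\in\mathbf N$. It *suits* $\mu$ if every subset of its union that has finite intersection with each piece is null. $\diamond$

The last two theorems share a construction. As in [15], several programs disagree on a set that is replaced whenever the machine can be made to change its mind. The counting follows Freivalds' argument for finite identification [5].

Fix a system of pieces. Effectively number all *tasks* $r=(M,a,k,p)$, where $a,k$ are integers with $1\le k\le a/2$, and $p\le1$ is a rational greater than
$$q=\frac a{2a-k}.$$
Note that $(1-k/a)\,q=1-q$. For $v<a$ let $J_v$ be the arc $\{v,\dots,v+k-1\}$ modulo $a$.

For task $r$ start with the one-entry string $\sigma_0=(r)$. Call an extension of $\sigma_t$ *admissible* if its new values are zero outside $\bigcup_{v<a}T(r,t,v)$. Search for a proper admissible extension $\sigma_{t+1}$ with $s(\sigma_t,\sigma_{t+1})<q$. If there is none, the task *stops at $t$*.

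Define total recursive functions $\psi_{r,i}$ as follows. On input $x$, let $\sigma_t$ be the last string found within $x$ steps. Return $1$ if $x\in T(r,t,v)$ for some $v<a$ with $i\in J_v$, and return $0$ otherwise.

If the task stops at $t$, put $\varepsilon=(p-q)/2$ and let $\tau$ be the first admissible extension of $\sigma_t$ such that
$$s(\sigma_t,\tau')\ge s(\sigma_t,\tau)-\varepsilon\quad\text{for all admissible }\tau'.\tag{3}$$
It exists by the definition of an infimum. Let $L$ be the event that $M$ makes no change from $\sigma_t$ to $\tau$, so that $\Pr[L]\ge q$. For $u<a$ let $f_u$ begin with $\tau$ and afterwards equal the characteristic function of $T(r,t,u)$. None of these objects depends on a measure.

**Proposition 9.** *Let the system suit $\mu$, and fix $a$ and $k$. Suppose that whenever a task $r=(M,a,k,p)$ stops at $t$, there is $u<a$ such that*

*(i) $\psi_{r,i}=^{\mu0}f_u$ for all $i\in J_u$, and*

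*(ii) $\Pr[L\text{ and }M(\sigma_t)\text{ is incorrect for }f_u]\ge1-q$.*

*Then $EX^{\mu0}_q-EX^{\mu0}_p\ne\emptyset$ for all $p\in(q,1]$.* $\diamond$

*Proof.* Let $\mathcal F$ be the family of finite variants of characteristic functions of pieces. It is uniformly recursive, so it is identified by outputting an index of the first member consistent with the data [6].

Let $B$ consist of those $f\in\mathcal R$ for which either all of $\psi_{f(0),0},\dots,\psi_{f(0),a-1}$ equal $f$ up to a null set, or at least $k$ of them do and $f\in\mathcal F$. Consider the machine that chooses each of these $a$ programs with probability $1/(2a-k)$, and identifies $\mathcal F$ with the remaining probability $(a-k)/(2a-k)$. It shows that $B\in EX^{\mu0}_q$.

It remains to find, for each task $r=(M,a,k,p)$, a function in $B$ on which $M$ succeeds with probability less than $p$.

If the task never stops, take $f=\bigcup_t\sigma_t$. Apart from the point $0$, the supports of $f$ and of the $\psi_{r,i}$ lie in the union of the pieces and meet each piece finitely. They are therefore null, so $f\in B$. By (2), $M$ converges on $f$ with probability at most $q$.

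If the task stops at $t$, take $f_u$, which lies in $B$ by (i). By (3), the probability that $L$ occurs and $M$ later changes its hypothesis on $f_u$ is at most $\varepsilon$. By (ii), $M$ succeeds with probability at most $q+\varepsilon<p$. $\diamond$

The case $k=1$ gives the corrected form of V14.

**Theorem 10.** *If $\mu$ is suited by a system with no null piece, then $EX^{\mu0}_{(n+1)/(2n+1)}-EX^{\mu0}_{n/(2n-1)}\ne\emptyset$ for all $n\ge1$.* $\diamond$

*Proof.* Apply Proposition 9 with $a=n+1$ and $k=1$. Condition (i) holds for every $u$, since $\psi_{r,u}$ is a finite variant of $f_u$. No number is correct for two of the functions $f_u$, because no piece is null. So the average over $u$ of the probability in (ii) is at least $(1-1/a)\,q=1-q$. $\diamond$

For example, let $\mu$ be density, restricted to the sets of density $0$ or $1$. (For density, compare the earlier work [14].) The sets $\{2^w(2y+1)\mid y\in\mathbf N\}$, with $w$ coding $(r,t,v)$, have positive density. They suit $\mu$, since a set that meets each of them finitely has upper density at most $2^{-w}$ for every $w$. Hence $EX^{\mu0}_{2/3}\ne EX^{\mu0}_1$.

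This measure takes only two values. It is also computable: output $\delta_1,\delta_1^2,\delta_2,\delta_2^2,\dots$, where $\delta_i=|X\cap[0,i)|/i$. **So V15 fails.**

Finally, the hierarchy need not be discrete at all.

**Theorem 11.** *There is a computable measure $\mu$ such that $EX^{\mu0}_q-EX^{\mu0}_p\ne\emptyset$ for all rational $q\in(1/2,2/3]$ and all $p\in(q,1]$. It can be chosen either two-valued or with arbitrarily small positive values.* $\diamond$

*Proof.* Every such $q$ has the form $a/(2a-k)$ with $1\le k\le a/2$. Take a system of pieces inside $K=\{i!\mid i\ge1\}$.

Consider a task $r$ that stops at $t$. Say that $h$ *selects* $u<a$ if $\varphi_h$ takes the value $1$ infinitely often on $T(r,t,u)$, but only finitely often on each $T(r,t,v)$ with $v<a$ and $J_v\cap J_u=\emptyset$.

The arcs selected by one number $h$ intersect pairwise, so by Katona's observation [7] there are at most $k$ of them. Indeed, the other arcs meeting $J_u$ form the $k-1$ pairs $J_{u+d},J_{u+d-k}$ with $0<d<k$ and subscripts modulo $a$. The two arcs of each pair are disjoint because $2k\le a$.

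By averaging, some $u$ satisfies
$$\Pr[L\text{ and }M(\sigma_t)\text{ does not select }u]\ge(1-k/a)\,q=1-q.\tag{4}$$
Take the least such $u$. *Discard* the pieces $T(r,t,v)$ with $v<a$, $v\ne u$ and $J_v\cap J_u\ne\emptyset$. Do this for every task that stops, and *keep* all other pieces.

The set of discarded triples $(r,t,v)$ is recursive in $\emptyset''$. Indeed, $\emptyset'$ decides both stopping at $t$ and condition (3). Selection is a Boolean combination of $\Pi^0_2$ statements, and the event in (4) involves a known finite number of coin tosses.

Let $I$ consist of the sets all of whose shifts have finite intersection with $Q$ and with each kept piece. Finiteness is $\Sigma^0_2$ and being discarded is $\Delta^0_3$, so $I$ is $\Pi^0_3$. The other hypotheses of Proposition 5 are immediate. Let $\mu$ be either of the measures it provides.

The set $(K+c)\cap Q$ is finite for every $c$, and $(K+c)\cap K$ is finite for $c>0$. Hence a subset of $K$ is null exactly when it meets each kept piece finitely. In particular, the system suits $\mu$ and the discarded pieces are null.

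We now check the conditions of Proposition 9 for the chosen $u$. If $i\in J_u$, then $\psi_{r,i}$ differs from $f_u$ only on a finite set and on finitely many discarded pieces. This gives (i). A number correct for $f_u$ errs only finitely often on each kept piece, so it selects $u$. Thus (4) gives (ii). $\diamond$

For $n\ge2$, choose a rational $q$ strictly between $(n+1)/(2n+1)$ and $p=n/(2n-1)$. Theorem 11 then shows that **V13 fails for every $n\ge2$**, even for computable measures of either kind.

## Conclusions

The hierarchy at the points $1/n$ holds for every measure. Its proof needs only a maximal lock, the Recursion theorem, and the fact that one program cannot approximate two functions that differ at all but finitely many points.

Between these points the behaviour depends on the null sets, and the values of the measure do not determine it. Theorems 7 and 10 give sufficient conditions for the collapse and for the separations described in [15]. We do not claim that these conditions cover all computable measures. By Theorem 11, a full classification must also include hierarchies that are dense in $(1/2,2/3]$, and we leave that classification open.

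## References

1. A. Ambainis. Probabilistic inductive inference: a survey. arXiv:cs/9902026, 1999.
2. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
4. V. Cipriani, M. Ritter, and L. San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.
5. R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Fundamentals of Computation Theory FCT'79*, pages 138–145, 1979.
6. E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
7. G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B*, 13:183–184, 1972.
8. K. Mazur. $F_\sigma$-ideals and $\omega_1\omega_1^*$-gaps in the Boolean algebras $P(\omega)/I$. *Fundamenta Mathematicae*, 138:103–111, 1991.
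9. L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
10. H. Rogers. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.
11. J. Royer. Inductive inference of approximations. *Information and Control*, 70:156–178, 1986.
12. C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
13. C. Smith and M. Velauthapillai. On the inference of approximate programs. *Theoretical Computer Science*, 77:249–266, 1990.
14. J. Vīksna. Probabilistic inference of approximations. In *Nonmonotonic and Inductive Logic (1991)*, volume 659 of *Lecture Notes in Computer Science*, pages 323–332.
15. J. Vīksna. Probabilistic limit identification up to "small" sets. In *Algorithmic Learning Theory ALT'96*, volume 1160 of *Lecture Notes in Computer Science*, 1996.
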